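# Superlinear maximal height of $p$ vicious walkers with power-law steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ ordered random walks that stay above a wall and return to their starting points after $T$ steps. The steps are symmetric integers with $\mathbf P(\xi=x)\sim c|x|^{-1-\alpha}$, $\alpha>2$. We compute the limit law, as $T\to\infty$, of the diffusively rescaled maximal height. It is the Brownian law of Schehr, Majumdar, Comtet and Randon-Furling if and only if $p\le(\alpha+1)/2$. If one then lets $p\to\infty$, its mean grows like $p^{(2\alpha+2)/(2\alpha+1)}$, with an explicit prefactor, instead of $\sqrt{2p}$, and the fluctuations are Fréchet. In this order of limits, no finite number of moments guarantees the Brownian asymptotics.

***Introduction.*** Vicious walkers are a standard model of domain walls and directed polymers [1]. A $p$-watermelon with a wall consists of $p$ nonintersecting positive paths that leave the origin together and return to it together. For Brownian paths of unit duration, Schehr, Majumdar, Comtet and Randon-Furling (SMCR) [2] found the distribution function of the maximal height $H_p$ (see also [3,4]):

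$$
F_p(M)=\frac{A_p}{M^{2p^2+p}}\sum_{n_1,\dots,n_p\ge1}\Xi(\mathbf n)^2e^{-\pi^2\mathbf n^2/2M^2},\qquad
\Xi(\mathbf x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2).\tag{1}
$$

They pointed out that $\langle H_p\rangle\sim\sqrt{2p}$, and that earlier simulations had observed only a transient. The fluctuations were later shown to follow the GOE Tracy–Widom law [5,6].

How far do these results extend to discrete walks? Equation (1) is the scaling limit for simple walks [4] and for steps with sufficiently many moments [7]. With a free final point, $2p-1$ moments suffice for Brownian behavior when $p\ge2$ [8,9]. These requirements grow with $p$. For Wigner matrices, by contrast, four moments give the Tracy–Widom law [10].

The closest earlier work is by Denisov and Wachtel [11]. They discovered that a heavy-tailed walker escapes its neighbors by one early jump of size $\sqrt T$. Their theorems concern fixed $p$, no wall, a free final point, and the range of $\alpha$ in which exactly one walker jumps. They also describe, without proof, the picture for several jumps and for a wall, and they leave the critical values of $\alpha$ open.

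In this Letter we determine what such jumps do to the height of a watermelon, for every $p$ and as $p\to\infty$. Let $S=(S_1,\dots,S_p)$ be independent walks on $\mathbb Z$ whose steps are symmetric, have variance $\sigma^2$, and satisfy

$$
\mathbf P(\xi=x)\sim c|x|^{-1-\alpha}\quad(|x|\to\infty),\qquad c>0,\ \alpha>2.\tag{2}
$$

Start $S$ at a fixed lattice point of $W=\{0<x_1<\dots<x_p\}$. Condition it to remain in $W$ and to be back at that point at time $T$. Put $H_{p,T}=\max_{t\le T}S_p(t)/(\sigma\sqrt T)$ and

$$
k=\min\big(p,\lfloor(\alpha+1)/2\rfloor\big),\qquad N=p-k,\qquad\gamma=k^2+N\alpha .
$$

**Theorem 1.** *Assume (2) and fix $p\ge1$. As $T\to\infty$, $H_{p,T}$ converges in law to a variable $H_p^{(\alpha)}$ with distribution function*

$$
F_p^{(\alpha)}(M)=\frac{A_{p,\alpha}}{M^{2\gamma+p}}\sum_{n_1,\dots,n_p\ge1}\Upsilon(\mathbf n)^2e^{-\pi^2\mathbf n^2/2M^2},\tag{3}
$$

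$$
\Upsilon(\mathbf n)=\int_{0<u_1<\dots<u_N<1}\det_{1\le i\le p}\big[n_i,n_i^3,\dots,n_i^{2k-1},\sin\pi n_iu_1,\dots,\sin\pi n_iu_N\big]\prod_j\frac{du_j}{u_j^{1+\alpha}},
$$

*where $A_{p,\alpha}$ is a normalization constant. If $p\le(\alpha+1)/2$, then $F_p^{(\alpha)}=F_p$. Otherwise $M^{2\alpha+1}[1-F_p^{(\alpha)}(M)]$ has a finite positive limit as $M\to\infty$, so $F_p^{(\alpha)}\ne F_p$.*

Our main result concerns large $p$. Set $a=2\alpha+1$, $\theta=1/(2\alpha+2)$, and

$$
C_\alpha=\frac{(2\theta)^{(1+\theta)/2}\,\Gamma\big(\frac{1-\theta}2\big)}{4\sin(\pi\theta/2)},\qquad
M_p=a^{-1/a}\Big(\frac p{C_\alpha}\Big)^{1+1/a}.
$$

**Theorem 2.** *For fixed $\alpha>2$ and $x>0$, as $p\to\infty$,*

$$
F_p^{(\alpha)}(xM_p)\to\exp(-x^{-a}),\qquad\langle H_p^{(\alpha)}\rangle\sim\Gamma(1-1/a)\,M_p .
$$

Thus, however large $\alpha$ is, the law $\sqrt{2p}$ is itself a transient for these walks. Theorem 3 below explains the exponent: the walkers spread over a width proportional to $p$, with a density whose tail decays like $x^{-2\alpha-2}$.

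***Method.*** SMCR compute a free-fermion amplitude between two states localized near the origin. We show that under (2) a different boundary state emerges. As in [8], we treat the first and last $T^{1-\varepsilon}$ steps separately and use Brownian approximation in between. Here and in the next section, $p$ is fixed.

For $0<M\le\infty$, let $W_M=W\cap\{x_p<M\}$, and let $g_t^M$ be the Brownian transition density killed outside $(0,M)$. The Karlin–McGregor propagator is $G_t^M(\mathbf x,\mathbf z)=\det g_t^M(x_i,z_j)$, extended by zero outside $W_M$. Write

$$
\Phi_t^M(\mathbf x)=G_t^M(\mathbf x,\cdot),\qquad\Xi_j(\mathbf x)=\Xi(x_1,\dots,x_j),\qquad\Xi_0=1 .
$$

The default norm is that of $L^2(W)$, and $\wedge$ denotes the Slater determinant.

**Lemma 1.** *For $t\in[\frac14,1]$, $0\le j\le p$ and $\mathbf x\in W$,*

$$
\|\Phi_t^M(\mathbf x)\|\le C\,\Xi_j(\mathbf x)\prod_{i>j}\min(1,x_i)^{2i-1},\tag{4}
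$$

*and the same holds in $L^1$. If $x_p\le1$, then*

$$
G_t^\infty(\mathbf x,\mathbf z)\ge C^{-1}\Xi(\mathbf x)\,\Xi(\mathbf z)e^{-2\mathbf z^2}\qquad(\mathbf z\in W).\tag{5}
$$

*As $t\to\frac12$ and $\mathbf x\to(0,\dots,0,\mathbf u)$, with $0<u_1<\dots<u_N$ and $u_N\ne M$, the quotient $\Phi_t^M/\Xi_k$ has a limit $\Psi^M(\mathbf u)$ in $L^2$.*

*Proof.* By the method of images, $g(x)=g_t^M(x,\cdot)$ extends to an odd analytic function with values in $L^1\cap L^2$, whose derivatives are all bounded. Hence $g(x)=x\psi(x^2)$, where $\psi$ and its derivatives are bounded on $[0,\infty)$. In terms of divided differences, for $\mathbf x\in W_M$,

$$
\Phi_t^M(\mathbf x)=\Xi_j(\mathbf x)\ \psi[x_1^2]\wedge\dots\wedge\psi[x_1^2,\dots,x_j^2]\wedge g(x_{j+1})\wedge\dots\wedge g(x_p).
$$

This gives the limit, and also $\|\Phi_t^M\|\le C\Xi_j$ for every $j$. To get (4), apply this bound with $\max(j,\#\{i:x_i<1\})$ in place of $j$, and use $\Xi_i\le x_i^{2i-1}\Xi_{i-1}$.

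For (5), expand $\det\sinh(x_iz_j/t)$ by the Cauchy–Binet formula. All terms are nonnegative, and the first is a multiple of $\Xi(\mathbf x)\Xi(\mathbf z)$. ∎

The new boundary state, evolved to time $\frac12$, is

$$
B^M=\int_{0<u_1<\dots<u_N}\Psi^M(\mathbf u)\prod_jw(u_j)\,du_j,\qquad w(u)=u^{-1-\alpha}.
$$

The integral converges by (4), since $2k+1>\alpha$ when $N\ge1$. By (5), $B^\infty\ne0$. The method of images and dominated convergence give $B^M\to B^\infty$ as $M\to\infty$.

We use two classical facts, which hold for some $\rho_0>0$ because the steps are aperiodic and have more than two moments.

- The rescaled walk on $[0,T]$ can be coupled to Brownian motion within distance $T^{-\rho_0}$, outside an event of probability $O(T^{-\rho_0})$ ([12]; see [9, Lemma 3.1]).
- The $h$-step probabilities of $S$ differ from the Gaussian density by $O(h^{-p/2-\rho_0})$, uniformly [13].

**Lemma 2.** *Let $q_n^M(\mathbf x,\mathbf y)$ be the probability of going from $\mathbf x$ to $\mathbf y$ in $n$ steps inside $\sigma\sqrt T\,W_M$. There is $\rho=\rho(p,\alpha)\in(0,\frac12)$ such that, uniformly in $\mathbf x$, $\mathbf y$ and $T/2\le n\le T$,*

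$$
(\sigma\sqrt T)^pq_n^M(\mathbf x,\mathbf y)=G^M_{n/T}\Big(\frac{\mathbf x}{\sigma\sqrt T},\frac{\mathbf y}{\sigma\sqrt T}\Big)+O(T^{-\rho}).
$$

*Proof.* Drop the constraint during a central window of $h=\lfloor T^{1-2\rho}\rfloor$ steps. At the start of the window, each of $S_1$, $S_{i+1}-S_i$ and $S_p$ has atoms of size $O(T^{-1/2})$. Its oscillation in the window is independent of the past and has mean $O(\sqrt h)$. A first exit in the window therefore has probability $O(T^{-\rho})$. Hitting $\mathbf y$ afterwards costs a further factor $O(T^{-p/2})$. So the left side changes by $O(T^{-\rho})$, and the same argument applies to the Brownian side.

What remains is an expectation over two independent walks, started at $\mathbf x$ and $\mathbf y$, of two survival indicators times the rescaled $h$-step kernel. Replacing this kernel by the Gaussian costs $O((T/h)^{p/2}h^{-\rho_0})$.

Now couple both walks to Brownian motions. The indicators change with probability $O(T^{-\rho_0})$, because a Brownian minimum over a time at least $\frac15$ has bounded density. The Gaussian kernel and its gradient are $O((T/h)^{(p+1)/2})$. For small $\rho$, all errors are $O(T^{-\rho})$. ∎

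We next control the initial stage. Let $\tau$ be the exit time from $W$. Given $\eta>0$, choose $b\in(2,\alpha)$ with $p(\alpha-b)\le\eta$. Put $b_i=\min(2i-1,b)$, so that $\sum b_i\ge\gamma-\eta$, and define

$$
\bar S_i(t)=\max_{s\le t}|S_i(s)|,\qquad U_t=\mathbf 1_{\tau>t}\prod_i\big(\sqrt t+\bar S_i(t)\big)^{b_i}.
$$

Given $m$, call a step *large* if its modulus exceeds $\sqrt m$. Fix a closed cube $\mathcal K\subset\{0<x_1<\dots<x_k<1\}$.

**Lemma 3.** *If the integer $L$ is large enough, the following hold for all large powers $m$ of $L$.*

*(a) $\mathbf EU_m\le Cm^\eta$.*

*(b) $\mathbf E[U_m;\text{ some walker makes two large steps by time }m]\le Cm^{\eta+1-\alpha/2}\log m$.*

*(c) With probability at least $C^{-1}m^{-k^2/2-\eta}$, the first $k$ walkers stay positive, ordered and below $C\sqrt m$ until time $m$, and end in $\sigma\sqrt m\,\mathcal K$.*

*Proof.* (a) Condition on the past at a time $t<\tau$. Let $D_i=\max_{t\le s\le Lt}|S_i(s)-S_i(t)|$, and set

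$$
J=\prod_i\min\Big(1,\frac{\sqrt t+\bar S_i(t)}{\sqrt{Lt}}\Big)^{2i-1}\ge L^{-p^2/2},\qquad Q=\prod_i\Big(1+\frac{D_i}{\sqrt{Lt}}\Big)^b .
$$

Then $U_{Lt}\le CU_tJ^{-1}Q\,\mathbf 1_{\tau>Lt}$, with $C$ independent of $L$.

If the walk survives and the coupling succeeds, the Brownian motion started at $S(t)+\sqrt t\,(1,\dots,p)$ survives too. By (4) in $L^1$, the conditional survival probability is at most $CJ+o(1)$ as $t\to\infty$, uniformly in the past.

By independence and the inequalities of Doob and Rosenthal, $Q$ has a bounded moment of some order greater than $1$. Its Brownian limit has all moments bounded uniformly in $L$. Hence $\mathbf E[Q;Q\ge L^{\eta/2}]\le L^{-p^2/2}$ if first $L$ and then $t$ is large. Altogether,

$$
\mathbf E[U_{Lt}\mid\mathcal F_t]\le CL^{\eta/2}U_t\le L^\eta U_t .
$$

Each of the finitely many initial blocks costs a constant factor. Iteration proves (a).

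(b) Suppose the second large step of walker $i$ falls in $(t,Lt]$. Use

$$
U_{Lt}\le C_LU_t\prod_l\Big(1+\frac{D_l}{\sqrt t+\bar S_l(t)}\Big)^b .
$$

The factors are conditionally independent and have bounded means. In factor $i$, sum over the times of the large steps in question, and bound $D_i$ by their moduli plus the maximum of the remaining walk.

If the first large step occurred by time $t$, then $\bar S_i(t)\ge\sqrt m/2$, and this factor contributes at most $C_Ltm^{-\alpha/2}$. If both steps lie in the block, it contributes at most $C_Lt^{2-b/2}m^{b/2-\alpha}$. Both bounds are at most $C_Lm^{1-\alpha/2}$. Treat the other blocks as in (a), and sum over $i$ and the $O(\log m)$ blocks.

(c) By (5) in dimension $k$, Brownian motion goes from $\mathcal K$ to $\sqrt L\,\mathcal K$ in time $L-1$, inside the chamber, with probability at least $C^{-1}L^{-k^2/2}$. A high enough ceiling retains half of this. By Donsker's theorem, each block $(t,Lt]$ has the corresponding probability at least $L^{-k^2/2-\eta}$, once $L$ and then $t$ are large. The first such cube is reached with positive probability, since every sufficiently large integer is a possible step. ∎

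***Watermelons with a wall: fixed $p$.*** We now prove (3). Choose $\delta>0$ with $12\gamma\delta<\rho$, then $\eta$ sufficiently small, then $L$. Let $m$ be the largest power of $L$ not exceeding $T^{1-6\delta}$. Put $X=S(m)/(\sigma\sqrt T)$ and

$$
V^M=\mathbf E\big[\Phi^M_{1/2-m/T}(X);\ S(t)\in\sigma\sqrt T\,W_M\text{ for all }t\le m\big].
$$

*Step 1: reduction to $V^M$.* Let the top $N$ walkers jump, at their first step, into fixed separated subintervals of $(\frac12,1)$, in units of $\sigma\sqrt T$. This has probability of order $T^{-N\alpha/2}$. With probability tending to $1$, they then move by $o(\sqrt T)$ until time $m$. Let the other walkers behave as in Lemma 3(c). Then $\Xi(X)\ge C^{-1}(m/T)^{k^2/2}$, and (5) gives

$$
\|V^\infty\|\ge C^{-1}T^{-\gamma/2-\eta}.\tag{6}
$$

Let $R(M)$ be the probability of returning at time $T$ without leaving $\sigma\sqrt T\,W_M$. Cut the path at times $m$ and $T-m$, and reverse the last piece. Lemma 2 and the semigroup property give

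$$
(\sigma\sqrt T)^pR(M)=\|V^M\|^2+O\big(T^{-\rho}\,\mathbf P(\tau>m)^2\big).
$$

By Lemma 3(a), $\mathbf P(\tau>m)\le Cm^{-\gamma/2+2\eta}$. The error is therefore $o(\|V^\infty\|^2)$, and

$$
\mathbf P(H_{p,T}<M)=\|V^M\|^2/\|V^\infty\|^2+o(1).\tag{7}
$$

*Step 2: good paths.* Put $r=T^{1/2-2\delta}$ and $\ell=T^{1/2-\delta}$. Call a path on $[0,m]$ *good* if $\tau>m$ and the following hold:

- each walker makes at most one large step;
- each walker, with its large steps replaced by zero, stays in $[-r,r]$;
- $S_{k+1}(m)>\ell$, in case $N\ge1$.

On $\{\tau>m\}$, (4) bounds $\|\Phi(X)\|$ by $CT^{-(\gamma-\eta)/2}U_m$. Failure of the first condition is thus controlled by Lemma 3(b). The second fails with probability at most $Ce^{-T^\delta/C}$, by Bernstein's inequality. If the third fails, (4) supplies an extra factor $CT^{-\delta(2k+1-\alpha)}$, and Lemma 3(a) applies. For small $\eta$, (6) shows that paths which are not good contribute $o(\|V^\infty\|)$ to $V^M$.

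*Step 3: resampling the jumps.* Let $j\le k$, and take a good path whose walkers $i>j$ end at points $x_i>\ell$. Each of these walkers makes exactly one large step, of size $x_i+O(r)$. Before that step it is below $r$, and afterwards it is within $2r$ of $x_i$. In particular, a higher walker jumps no later than a lower one.

Let the *record* $D$ consist of the paths of the first $j$ walkers, together with the jump times and all other steps of the remaining walkers. Let $\pi(D)$ be the product of the probabilities of the recorded steps. A path is determined by its record and $x_{j+1},\dots,x_p$. By (2), its probability is

$$
(1+o(1))\,\pi(D)\prod_{i>j}c\,x_i^{-1-\alpha},\tag{8}
$$

uniformly.

Keep $D$ and change the endpoints. The new path is again good whenever the successive gaps in

$$
\max(\ell,x_j)<x_{j+1}<\dots<x_p
$$

exceed $4r$, where $x_0=0$. Indeed, at any time the walkers that have made their resampled jump are ordered and lie above the others, whose positions are unchanged. The ceiling is respected if $x_p<M\sigma\sqrt T-2r$.

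*Step 4: the lowest $k$ walkers stay near the origin.* Apply Step 3 with $j$ equal to the number of walkers ending at or below $\ell$. For fixed $\varepsilon>0$ and large $T$, the event $X_k>\varepsilon$ requires $j<k$. For such records, put $\lambda=\ell/(\sigma\sqrt T)$ and

$$
\pi'(D)=\pi(D)\,T^{-(p-j)\alpha/2}\,\Xi_j(X)\prod_{j<i<k}\lambda^{2i-1-\alpha}.
$$

By (4) and (8), the paths with record $D$ and $X_k>\varepsilon$ contribute at most $C_\varepsilon\pi'(D)$ in norm.

For comparison, take $X_i\in[3^i\lambda,2\cdot3^i\lambda]$ for $j<i<k$, and $X_k\in[3^k\lambda,\frac13]$. Place the higher walkers in fixed separated subintervals of $(\frac12,1)$. By (5), these paths contribute to $V^\infty(\mathbf z)$ at least

$$
C^{-1}\pi'(D)\,\Xi(\mathbf z)e^{-2\mathbf z^2}\int_{3^k\lambda}^{1/3}u^{2k-2-\alpha}\,du .
$$

The integral diverges as $\lambda\to0$, because $\alpha\ge2k-1$; this includes the critical case of equality. Summing over $D$ shows that $\{X_k>\varepsilon\}$ contributes $o(\|V^\infty\|)$. The same then holds for some sequence $\varepsilon_T\to0$.

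*Step 5: the limit.* On good paths with $X_k\le\varepsilon_T$, apply Step 3 with $j=k$. The sum over the top $N$ endpoints is a Riemann sum. By Lemma 1 and dominated convergence, it equals

$$
\pi(D)\,\Xi_k(X)\,c^N(\sigma\sqrt T)^{-N\alpha}\big(B^M+o(1)\big),
$$

uniformly in $D$. Hence $V^M=c_T(B^M+o(1))+o(\|V^\infty\|)$, with $c_T$ independent of $M$. By (7),

$$
\mathbf P(H_{p,T}<M)\to\|B^M\|^2/\|B^\infty\|^2.\tag{9}
$$

Expand $B^M$ in Slater determinants of the modes $\sqrt{2/M}\sin(\pi nx/M)$. Its coefficients are a constant times $M^{-\gamma-p/2}\Upsilon(\mathbf n)e^{-\pi^2\mathbf n^2/4M^2}$. Parseval's identity gives (3). For $N=0$ we have $\Upsilon=\Xi$, which gives (1). The tail assertion of Theorem 1 is proved after Eq. (13).

***Watermelons with a wall: large $p$.*** From now on $N\ge1$, so $k$ depends only on $\alpha$. Constants no longer depend on $p$. We have

$$
g_1^\infty(u,u')=\sum_{j\ge0}f_j(u)f_j(u'),\qquad f_j(u)=\frac{(2/\pi)^{1/4}u^{2j+1}e^{-u^2/2}}{\sqrt{(2j+1)!}} .
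$$

Thus $g_{1/2}^\infty(u,\cdot)=\sum_jf_j(u)\chi_j$ for an orthonormal family $\chi_j$. In $\Psi^\infty$, the $k$ walkers at the origin fill the states $\chi_0,\dots,\chi_{k-1}$. Define

$$
\omega(u)=w(u)\sum_{j\ge k}f_j(u)\chi_j,\qquad K(u,u')=\big(\omega(u),\omega(u')\big).
$$

The function $\|\omega\|$ is integrable on $(0,\infty)$.

Equation (9) describes $H_p^{(\alpha)}$ as a mixture. First draw increasing vectors $\mathbf u$ and $\mathbf u'$, the initial and final heights of the top $N$ walkers, with density

$$
Z_N^{-1}\Delta_N,\qquad\Delta_N=\det_{1\le i,j\le N}K(u_i,u_j'),\qquad Z_0=\Delta_0=1.\tag{10}
$$

Then take the height of $p$ positive nonintersecting Brownian bridges with these endpoints, the lowest $k$ endpoints on each side being sent to $0$.

Nonintersecting bridges increase stochastically when their endpoints or their floor are raised [14, Lemmas 2.6 and 2.7]. Raise both to $Y_N=\max(u_N,u_N')$. This gives a coupling in which

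$$
Y_N\le H_p^{(\alpha)}\le Y_N+H_p,\tag{11}
$$

where $H_p$ has the law (1). Since $\Xi$ is harmonic and homogeneous of degree $p^2$, the Euclidean norm of the Brownian watermelon is a Bessel bridge of dimension $2p^2+p$. So $H_p$ has a Gaussian upper tail, and $\langle H_p\rangle\le Cp=o(M_p)$. It suffices to study $Y_N$.

*Removing the top walker.* Put $Y_0=0$ and $h=(\min(u_N,u_N')-Y_{N-1})_+$. Then

$$
F_{p-1}(h/2)\big(1-e^{-h^2/2}\big)K(u_N,u_N')\,\Delta_{N-1}\le\Delta_N\le K(u_N,u_N')\,\Delta_{N-1}.\tag{12}
$$

All minors of the matrix in (10) are nonnegative, being limits of rescaled Karlin–McGregor determinants. The upper bound is Fischer's inequality for totally nonnegative matrices [15]. For the lower bound, keep the lower $p-1$ bridges below $Y_{N-1}+h/2$, using (11), and the top bridge above this level. Then use $K(u,u')\le w(u)w(u')\varphi(u-u')$, where $\varphi$ is the standard normal density.

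The last inequality is an asymptotic equality when $u\to\infty$ and $|u-u'|\le\sqrt u$. For $u'\le1$, the series also gives $K(u,u')\le C(u')^{2k-\alpha}K(u,1)$. Consequently,

$$
\iint_{\max(u,u')>M}K(u,u')\,du\,du'\sim M^{-a}/a,\tag{13}
$$

and asymptotically all of this mass has $|u-u'|\le\sqrt M$. For fixed $N$, (12) and (13) give $\mathbf P(Y_N>M)\sim(Z_{N-1}/Z_N)M^{-a}/a$. Together with (11), this completes the proof of Theorem 1. ∎

*Pairing.* To let $p$ grow, we need the ratios of the $Z_N$. Note that $Z_N$ is the squared norm of the ordered integral of $\omega(u_1)\wedge\dots\wedge\omega(u_N)$. Put $\bar\omega=\int\omega$ and $\Omega=\iint_{u<u'}\omega(u)\wedge\omega(u')$. By de Bruijn's formula [16], this integral is $\Omega^{\wedge l}/l!$ for $N=2l$, and $\bar\omega\wedge\Omega^{\wedge l}/l!$ for $N=2l+1$.

The antisymmetric trace-class operator

$$
A=\iint\operatorname{sgn}(u'-u)\,\omega(u)\otimes\omega(u')\,du\,du'
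$$

has singular values $s_1,s_1,s_2,s_2,\dots$. Bringing it to normal form gives

$$
Z_{2l}=e_l(s_1^2,s_2^2,\dots),\qquad Z_{2l+1}=\|\bar\omega\|^2e_l(\tilde s_1^2,\tilde s_2^2,\dots).\tag{14}
$$

Here $e_l$ is the elementary symmetric function. The $\tilde s_j$ belong to the compression of $A$ to $\bar\omega^\perp$, a perturbation of rank at most $2$.

Let $\nu(s,A)$ be the number of singular values exceeding $s$. We compute it with a tilt, which is needed later. Fix $x>0$ and $|t|\le1$, and put

$$
w_t(y)=w(y)e^{t\mathbf 1_{y>x}},\qquad\Sigma_t(y,q)=2w_t(y)^2e^{-q^2/2}/|q| .
$$

Let $A_t$ be $A$ with $w(u)$ replaced by $w_t(u/\Lambda)$. In particular, $A_0=\Lambda^{1/\theta}A$.

**Lemma 4.** *For all $s,\Lambda>0$ we have $\nu(s,A_t)\le C\Lambda s^{-\theta}$. For fixed $s$, as $\Lambda\to\infty$,*

$$
\frac{\nu(s,A_t)}\Lambda\to\frac1{2\pi}\operatorname{area}\{(y,q)\in(0,\infty)\times\mathbb R:\ \Sigma_t(y,q)>s\}.
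$$

*Proof.* We use Ky Fan's inequalities: both $\nu(s+s',A+A')$ and $\nu(ss',AA')$ are at most $\nu(s,A)+\nu(s',A')$.

We also use piecewise polynomial approximation, as in Birman and Solomyak [17]. Suppose an operator $E$ maps into $L^2(I)$, where $I$ is an interval, and $\|\partial^dE\|\le\beta$. Projecting onto polynomials of degree less than $d$ on short subintervals, and using Poincaré's inequality, gives

$$
\nu(s,E)\le d+C_d|I|(\beta/s)^{1/d}.\tag{15}
$$

Write $A_I$ for the part of $A_t$ with $u,u'\in I$. Cutting $I$ in two and discarding the cross terms changes $A_I$ by rank at most $2$, because the sign is constant on those terms. Fix $\varepsilon>0$ and $R=2^{i_0}$. We cut $(0,\infty)$ into four ranges.

(i) *The range $(0,1)$.* The matrix elements in the family $\chi_j$ are at most $C\Lambda^{1/\theta}/\sqrt{(2i+1)!(2j+1)!}$. Hence $\nu(\varepsilon,A_{(0,1)})=O(\log\Lambda)$.

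On $(1,\infty)$, restore the modes $j<k$, at the cost of rank at most $2k$. Then $A_I=\mathsf P\,\mathsf J_I\mathsf P^*$. Here $\mathsf P$ has kernel $g_{1/2}^\infty$, and $\mathsf J_I$ has kernel $w_t(u/\Lambda)\operatorname{sgn}(u'-u)\,w_t(u'/\Lambda)$ on $I^2$. We have $\|\mathsf P\|\le1$, and every $\partial^d\mathsf P^*$ is bounded.

A change of variable identifies $\mathsf J_I$ with the sign kernel on an interval of length $\mu_I=\int_Iw_t(u/\Lambda)^2du$. That kernel is diagonalized by antiperiodic exponentials, with singular values $2\mu_I/(\pi|2j+1|)$, $j\in\mathbb Z$. Thus $\nu(s,\mathsf J_I)\le C\mu_I/s$.

(ii) *The range $(R\Lambda,\infty)$.* The last bound gives $\nu(\varepsilon,A_I)\le C_\varepsilon R^{-a}\Lambda$.

(iii) *The range $(1,\Lambda/R)$.* Cut it into the $O(\log\Lambda)$ nonempty intervals $I_i=(2^{-i-1}\Lambda,2^{-i}\Lambda)\cap(1,\infty)$, $i\ge i_0$. Take $d\ge2+2/\theta$ in (15). Then

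$$
\nu(\varepsilon2^{-i-1},A_{I_i})\le\nu(2^{i/\theta},\mathsf J_{I_i})+\nu(\varepsilon2^{-i-1-i/\theta},\mathbf 1_{I_i}\mathsf P^*)\le d+C_\varepsilon2^{-i/2}\Lambda .
$$

The whole range therefore has at most $C_\varepsilon R^{-1/2}\Lambda+O(\log\Lambda)$ singular values above $\varepsilon$.

So far we have used only that the weight is at most $e\,w(u/\Lambda)$. Take $R=1$, and apply (i)–(iii) to $A_t/s$ with $\Lambda s^{-\theta}$ in place of $\Lambda$. This proves the uniform bound when $\Lambda s^{-\theta}$ is large. The other cases follow from monotonicity in $s$ and from $\|A_t\|\le C\Lambda^{1/\theta}$.

(iv) *The range $I=(\Lambda/R,R\Lambda)$.* Replace $\mathsf P$ by the Fourier multiplier $e^{-q^2/4}$ on the whole line. The error in $A_I$ is exponentially small in norm. Split the sign kernel into frequencies $|q|\le\kappa$ and $|q|>\kappa$.

The low part has kernel $\frac2\pi\operatorname{Si}(\kappa(u'-u))$, whose second derivative has operator norm $2\kappa$. By (15), it contributes at most $2+C_{R,\varepsilon}\sqrt\kappa\,\Lambda$ singular values above $\varepsilon$.

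The high part is a multiplier of modulus $2|q|^{-1}\mathbf 1_{|q|>\kappa}$. It yields a uniformly bounded antisymmetric operator $A'$, to which the classical Szegő trace argument applies. Namely, $A'$ is a product of operators $f(u/\Lambda)$ and $\phi(-i\partial)$ with $f,\phi\in L^2\cap L^\infty$. If $\check\phi$ is the convolution kernel of the latter, the Hilbert–Schmidt norms satisfy

$$
\|f(\cdot/\Lambda)\phi(-i\partial)\|_{\rm HS}^2=\frac\Lambda{2\pi}\|f\|_2^2\|\phi\|_2^2,
$$

$$
\big\|[f(\cdot/\Lambda),\phi(-i\partial)]\big\|_{\rm HS}^2=\Lambda\int|\check\phi(z)|^2\|f(\cdot+z/\Lambda)-f\|_2^2\,dz=o(\Lambda).
$$

Commuting the factors gives, for every $l\ge1$,

$$
\Lambda^{-1}\operatorname{tr}|A'|^{2l}=\Lambda^{-1}\|(A')^l\|_{\rm HS}^2\to\frac1{2\pi}\iint_{1/R<y<R,\ |q|>\kappa}\Sigma_t^{2l}.
$$

These moments determine the limiting counting function of $A'$, since the level sets of $\Sigma_t$ have zero area. Combine the four ranges, and let $\kappa\to0$, then $R\to\infty$, then $\varepsilon\to0$. ∎

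*Proof of Theorem 2.* Put $\zeta=(Z_{N-2}/Z_N)^{1/2}$ and $\Lambda=\zeta^\theta$. Consider a sum of independent Bernoulli variables with parameters $\zeta^2s_j^2/(1+\zeta^2s_j^2)$, using $\tilde s_j$ if $N$ is odd. By (14), it takes the values $\lfloor N/2\rfloor-1$ and $\lfloor N/2\rfloor$ with equal probability. Its law is log-concave, so both values are modes.

By Darroch's theorem [18], a mode of a Bernoulli sum is within $1$ of its mean; infinite sums follow by truncation. Lemma 4 now shows that $\Lambda\to\infty$ and, by dominated convergence, that

$$
\frac N\Lambda\to\frac1{2\pi}\iint\frac{\Sigma_0^2}{1+\Sigma_0^2}=\int_0^\infty\varrho(y)\,dy,\qquad
\varrho(y)=\frac1\pi\int_0^\infty\frac{dq}{1+\frac14y^{4\alpha+4}q^2e^{q^2}} .\tag{16}
$$

Integrating over $y$ first gives

$$
\int_0^\infty\varrho=\frac{\theta}{2\sin(\pi\theta/2)}\int_0^\infty\Big(\frac{2e^{-q^2/2}}q\Big)^\theta dq=C_\alpha .
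$$

Thus $\Lambda\sim p/C_\alpha$, which is the same as

$$
Z_{N-2}/Z_N\sim(aM_p^a)^2.\tag{17}
$$

It remains to exclude an oscillation between even and odd $N$. From any sequence $p\to\infty$, extract a subsequence along which, for every $j\ge0$,

$$
\frac{Z_{N-j-1}}{aM_p^aZ_{N-j}}\to z_j\in[0,\infty],
$$

and the distribution function of $Y_{N-j}/M_p$, in the ensemble of size $N-j$, converges to some $P_j$ at its continuity points.

The prefactor in (12) tends to $1$ when $h\ge\varepsilon M_p$, because $M_p\gg p$. Integrate (12), use (13), and let $\varepsilon\to0$. For $z_j<\infty$ this gives

$$
1-P_j(x)=z_j\int_x^\infty P_{j+1}(y)\,ay^{-a-1}dy .\tag{18}
$$

If $z_j=\infty$, then $z_{j+1}=0$ by (17), so $P_{j+1}\equiv1$ on $(0,\infty)$. The lower bound in (12) would then make a probability diverge. Hence all $z_j$ are finite, and $z_jz_{j+1}=1$. Iterating (18) yields

$$
P_j(x)=\cosh(x^{-a})-z_j\sinh(x^{-a}).
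$$

Nonnegativity as $x\to0$ forces $z_j\le1$ for all $j$. Therefore $z_j=1$ and $P_0(x)=\exp(-x^{-a})$, for every such subsequence.

Finally, (12) and (13) give $\mathbf P(Y_N>xM_p)\le Cx^{-a}$ for $x\ge1$. Since $a>1$, the means converge as well. Equation (11) transfers both conclusions to $H_p^{(\alpha)}$. ∎

***Extension of the method.*** For Brownian walkers, SMCR identify the positions at a fixed time with a Wishart spectrum, of width of order $\sqrt p$. The same spectral count as above gives the profile of the initial and final heights in the new boundary state.

**Theorem 3.** *Fix $\alpha>2$ and $x>0$. Under (10), the fraction of the $2N$ heights $u_i,u_i'$ that exceed $xp/C_\alpha$ converges in probability, as $p\to\infty$, to $C_\alpha^{-1}\int_x^\infty\varrho(y)\,dy$, with $\varrho$ as in (16).*

*Proof.* Keep $\Lambda=\zeta^\theta$, and let $\mathcal N$ count the heights above $x\Lambda$. Put $\mathcal Z_t=\det(1+A_t^*A_t)^{1/2}$.

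For even $N$, (14) shows that $\zeta^NZ_N\mathbf Ee^{t\mathcal N}$ is one term in the expansion of $\mathcal Z_t$ into nonnegative terms. At $t=0$, this term corresponds to a mode of a Bernoulli sum of mean $O(N)$. It is therefore at least $\mathcal Z_0/(CN)$, and

$$
\mathbf Ee^{t\mathcal N}\le CN\,\mathcal Z_t/\mathcal Z_0 .
$$

For odd $N$ the same holds with the compressed operators, since the tilt multiplies $\|\bar\omega\|^2$ by at most $e^2$. In both cases, Lemma 4 and dominated convergence give

$$
\Lambda^{-1}\log\mathcal Z_t\to\Pi(t)=\frac1{4\pi}\iint\log(1+\Sigma_t^2).
$$

The function $\Pi$ is differentiable at $0$, with $\Pi'(0)=2\int_x^\infty\varrho$. The exponential Markov inequality, for small $t$ of both signs, gives $\mathcal N/\Lambda\to\Pi'(0)$ in probability. The claim follows from $\Lambda\sim p/C_\alpha$ and continuity in $x$. ∎

***Conclusion.*** For steps satisfying (2), the formula of SMCR holds exactly up to $p=\lfloor(\alpha+1)/2\rfloor$. Each further walker leaves the origin by a jump and returns by another. The model remains a free-fermion model, but with a paired boundary state, and for large $p$ its height is superlinear and Fréchet distributed.

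We have not treated watermelons without a wall, where jumps occur in both directions with weights that depend on the starting point [11]. Our results also take $T\to\infty$ before $p\to\infty$; the joint limit remains open.

**References**

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] G. Schehr, S. N. Majumdar, A. Comtet and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

[3] N. Kobayashi, M. Izumi and M. Katori, Phys. Rev. E **78**, 051102 (2008).

[4] T. Feierl, *The height of watermelons with wall*, arXiv:0802.2691.

[5] P. J. Forrester, S. N. Majumdar and G. Schehr, Nucl. Phys. B **844**, 500 (2011).

[6] K. Liechty, J. Stat. Phys. **147**, 582 (2012).

[7] J. Duraj and V. Wachtel, Stochastic Process. Appl. **130**, 3920 (2020).

[8] D. Denisov and V. Wachtel, *Conditional limit theorems for ordered random walks*, arXiv:0907.2854.

[9] W. König and P. Schmid, *Random walks conditioned to stay in Weyl chambers of type C and D*, arXiv:0911.0631.

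[10] J. O. Lee and J. Yin, Duke Math. J. **163**, 117 (2014).

[11] D. Denisov and V. Wachtel, *Ordered random walks with heavy tails*, arXiv:1103.4529.

[12] P. Major, Z. Wahrsch. Verw. Gebiete **35**, 213 (1976).

[13] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables* (Wolters-Noordhoff, 1971), Ch. 4.

[14] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[15] A. Pinkus, *Totally Positive Matrices* (Cambridge University Press, 2010), Ch. 1.

[16] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955).

[17] M. Sh. Birman and M. Z. Solomyak, Russian Math. Surveys **32**(1), 15 (1977).

[18] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).
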